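# When is the risk for constrained multinomial probabilities equal to the dimension divided by the sample size?

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a vector of multinomial probabilities is known to lie in a smooth model of dimension $s$, the asymptotic risk is $s/n$ for the normalized quadratic loss and $s/(2n)$ for the entropy loss. We prove a converse. Let $\Theta$ be a Borel subset of the open simplex with positive $s$-dimensional Hausdorff measure, $s>0$. These risks can be achieved at almost every point of $\Theta$, up to errors that form a convergent series, if and only if $s$ is an integer and almost all of $\Theta$ is covered by countably many $C^1$ manifolds of dimension $s$. If the Hausdorff dimension of $\Theta$ is not an integer, the upper limit of the rescaled minimax risk strictly exceeds it. For an arbitrary prior, and at almost every point, $2n$ times the entropy risk of the Bayes estimate has a finite limit if and only if the prior is asymptotically flat at that point, and the limit is then an integer. The proofs rest on an analogue of Preiss's density theorem for the Kullback–Leibler distance.

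AMS subject classification: 62C20, 62C10, 28A75

Keywords and phrases: multinomial distribution, constrained parameter space, entropy loss, minimax risk, tangent measure, rectifiability

## 1 Introduction

Let $X=(X_0,\dots,X_d)$ have the multinomial distribution

$$P_\theta(X=x)=n!\prod_{i=0}^d\frac{\theta_i^{x_i}}{x_i!},\qquad x_0+\dots+x_d=n, \tag{1.1}$$

and suppose that $\theta$ is known to lie in a subset $\Theta$ of the open $d$-dimensional simplex. The binomial distribution is the case $d=1$. One would like to know how the attainable risk depends on $\Theta$.

For special intervals, minimax estimates of a binomial probability were found by Berry (1989) and Marchand and MacGibbon (2000). Braess and Dette (2004) showed that for every $\Theta$ with interior points the minimax risks for the normalized quadratic and the entropy loss are asymptotically

$$\frac sn\qquad\text{and}\qquad\frac s{2n}, \tag{1.2}$$

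with $s=d$; see Braess and Sauer (2004) for the unconstrained entropy risk. For a compact smooth manifold of dimension $s$, the constants in (1.2) come from the classical theory [see Birch (1964), Hájek (1972)]. Clarke and Barron (1990) proved that in smooth models the entropy risks of a Bayes rule add up to $\frac s2\log n+c(\theta)+o(1)$. In other words, their deviations from (1.2) form a convergent series. Second order terms in related problems were obtained by Johnstone and MacGibbon (1992) and Komaki (2012).

Without smoothness much less is known. Dimension governs the *logarithmic average* of the risks over the sample sizes; see Rissanen (1984), Barron and Hengartner (1998) and, for fractional dimensions, Haussler and Opper (1997). Wu and Verdú (2011) related the Bayes risk in Gaussian noise to the information dimension of the prior and observed oscillations for the Cantor distribution. These results do not tell us for which constraints (1.2) holds.

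We show that the formula itself forces the model to be smooth almost everywhere. For Borel subsets of the open simplex and the two loss functions above, the results are as follows.

* On a set of positive $s$-dimensional Hausdorff measure, the risks (1.2) can be achieved almost everywhere, up to a convergent series, if and only if $s$ is an integer and the set is $s$-rectifiable (Theorem 4.1).
* If the Hausdorff dimension $s$ is not an integer, then (1.2) fails for the minimax risk already in the leading term (Theorem 4.3).
* For any prior $\mu$, at $\mu$-almost every point, $2n$ times the entropy risk of the Bayes estimate either has no finite limit or tends to an integer. The second case occurs exactly where $\mu$ is asymptotically flat (Theorem 3.1).

These statements parallel the theorems of Marstrand (1964) and Preiss (1987) on measures for which $r^{-s}\mu(B(\theta,r))$ has a positive finite limit. Their theorems do not apply here, because the Kullback–Leibler distance contains a logarithm between two integrations and is not linear in $\mu$. We follow the overall plan of Preiss. Its computations with moments are replaced by the Cramér–Rao inequality, a linearization at infinity and an analytic continuation.

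Section 2 collects the notation and three facts from geometric measure theory. Bayes estimates are treated in Section 3 and constraints in Section 4. Appendix A contains auxiliary results, and the central rigidity theorem is proved in Appendix B.

## 2 Notation and starting point

Let $\Delta=\{\theta\in(0,1)^{d+1}:\sum_i\theta_i=1\}$. An estimate $\delta_n=\delta_n(X)$ takes values in the closure of $\Delta$. The loss functions are

$$L_{sq}(\delta,\theta)=\sum_{i=0}^d\frac{(\delta^i-\theta_i)^2}{\theta_i},\qquad L_{KL}(\delta,\theta)=\sum_{i=0}^d\theta_i\log\frac{\theta_i}{\delta^i}. \tag{2.1}$$

Their risks are $R_{sq}$ and $R_{KL}$, and the minimax risks over $\Theta$ are $R^*_{sq}(n,\Theta)$ and $R^*_{KL}(n,\Theta)$. Balls $B(x,r)$ are open, and $c,C$ are positive constants that may change from line to line.

We regard $X$ as the counts of the first $n$ terms $\xi^n$ of an i.i.d. sequence with law $P_\theta$. Estimates $\delta_0,\delta_1,\dots$ with positive components define a law $Q$ by $Q(\xi_{n+1}=i\mid\xi^n)=\delta_n^i$, and

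$$\sum_{j<n}R_{KL}(\delta_j,\theta)=E_\theta\log\frac{P_\theta(\xi^n)}{Q(\xi^n)}. \tag{2.2}$$

For a prior $\mu$ on $\Delta$, the Bayes estimate $\delta_n^\mu$ for the entropy loss is the posterior mean. The associated law is $M=\int P_\theta\,\mu(d\theta)$. With $\ell_n(\theta',\theta)=\sum_iX_i\log(\theta'_i/\theta_i)$, we have

$$D_n(\theta):=\sum_{j<n}R_{KL}(\delta^\mu_j,\theta)=-E_\theta\log\int e^{\ell_n(\theta',\theta)}\mu(d\theta'). \tag{2.3}$$

Put $\chi^2=nL_{sq}(X/n,\theta)$. Its mean is $d$, and all its moments are bounded on compact subsets of $\Delta$. Since $\ell_n=nL_{KL}(\theta,X/n)-nL_{KL}(\theta',X/n)$, Pinsker's inequality gives $\ell_n\le\chi^2-\frac n2|X/n-\theta'|^2$. This yields the first of the bounds

$$\ell_n(\theta',\theta)\le2\chi^2-\tfrac n4|\theta'-\theta|^2,\qquad \ell_n(\theta',\theta)\ge-C(1+\chi^2). \tag{2.4}$$

The second follows from Taylor's formula if $\theta$ stays in a compact set, $\sqrt n|\theta'-\theta|$ is bounded and $n$ is large. Consequently, with $C=C(\theta,\mu)$,

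$$C^{-1}\mu(B(\theta,n^{-1/2}))\le e^{-D_n(\theta)}\le e^{2d}\int e^{-n|\theta'-\theta|^2/4}\mu(d\theta'). \tag{2.5}$$

We turn to the geometric notions. Hausdorff measure is denoted by $\mathcal H^s$. A set is *$k$-rectifiable* if it is covered, up to an $\mathcal H^k$-null set, by countably many $k$-dimensional $C^1$ manifolds. Convergence of Radon measures is vague convergence, and dist is a metric for it. A measure on $\mathbb R^d$ is *$k$-flat* if it is a positive multiple of Lebesgue measure on a $k$-dimensional linear subspace.

Choose a linear map $A_\theta$ from $\mathbb R^d$ onto $\{v:\sum v_i=0\}$ with $\sum_i(A_\theta y)_i^2/\theta_i=|y|^2$, and set $\mu_{\theta,r}(E)=\mu(\theta+rA_\theta E)$. A *tangent measure* of $\mu$ at $\theta$ is a nonzero limit of $c_j\mu_{\theta,r_j}$ with $c_j>0$ and $r_j\to0$. For measures on $\mathbb R^d$ we take $A_\theta=I$.

The prior is *doubling at $\theta$* if $\mu(B(\theta,2r))\le C\mu(B(\theta,r))$ for all $r>0$. It is *asymptotically $k$-flat at $\theta$* if it is doubling at $\theta$ and all its tangent measures there are $k$-flat. The subspace may depend on the sequence $r_j$.

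We use the following results; see Mattila (1995, Theorem 14.16 and Chapter 16) or De Lellis (2008).

**(G1)** For $\mu$-almost every $\theta$, if $\nu$ is a tangent measure of $\mu$ at $\theta$, then so is every tangent measure of $\nu$ at a point of $\operatorname{supp}\nu$.

**(G2)** If $\mu\ll\mathcal H^k$ is concentrated on a $k$-rectifiable set, then for $\mu$-almost every $\theta$ the measures $r^{-k}\mu_{\theta,r}$ converge to a $k$-flat measure as $r\to0$.

**(G3)** (Marstrand–Mattila criterion) Suppose that at $\mu$-almost every $\theta$ all tangent measures are $k$-flat, and the lower and upper limits of $r^{-k}\mu(B(\theta,r))$ are positive and finite. Then $\mu$ is concentrated on a $k$-rectifiable set.

## 3 The asymptotic risk of Bayes estimates for arbitrary priors

**Theorem 3.1** *Let $\mu$ be any prior on $\Delta$. For $\mu$-almost every $\theta$ and every $s\in[0,\infty)$, the following are equivalent.*

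*(a) $2nR_{KL}(\delta_n^\mu,\theta)\to s$.*

*(b) $\max_{n\le m\le2n}\big|D_m(\theta)-D_n(\theta)-\frac s2\log\frac mn\big|\to0$.*

*(c) $s$ is an integer and $\mu$ is asymptotically $s$-flat at $\theta$.*

*The implications (c)⇒(a)⇒(b) hold at every $\theta$.*

The proof passes to the normal model. Let $Z$ be standard normal in $\mathbb R^d$. For a nonzero measure $\nu$ of polynomial growth and $t>0$, the counterpart of $-D_n$ is

$$\Phi_t(\nu,x)=E\log\int\exp\Big(\frac{Z\cdot(y-x)}{\sqrt t}-\frac{|y-x|^2}{2t}\Big)\nu(dy). \tag{3.1}$$

Let $\mathcal E_s$ be the set of those $\nu$ for which $0\in\operatorname{supp}\nu$ and

$$\Phi_t(\nu,x)=\tfrac s2\log t\qquad\text{for all }x\in\operatorname{supp}\nu,\ t>0. \tag{3.2}$$

If $\nu\in\mathcal E_s$ and $x\in\operatorname{supp}\nu$, then $\nu^{x,r}:=r^{-s}\nu(x+r\,\cdot)$ also belongs to $\mathcal E_s$. For an integer $k$, the flat members of $\mathcal E_k$ are the $k$-flat measures with density $c_k=(2\pi e)^{-k/2}$. They form a compact set $\mathcal F_k$.

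**Theorem 3.2** *Let $s\ge0$ and assume that $\mathcal E_s$ is not empty.*

*(a) $s$ is an integer. From every $\nu\in\mathcal E_s$ one reaches an $s$-flat measure by passing at most $d$ times to a tangent measure at a point of the support.*

*(b) There is an $\varepsilon_0>0$ such that every $\nu\in\mathcal E_s$ with $\operatorname{dist}(\nu^{0,r},\mathcal F_s)\le\varepsilon_0$ for all $r\ge1$ is flat.*

Theorem 3.2 is proved in Appendix B.

*Proof of Theorem 3.1.* Lemma A.2(b), applied along subsequences with $r_j=n_j^{-1/2}$, gives (c)⇒(a). Summation gives (a)⇒(b). We prove (b)⇒(c) in three steps.

(1) *The prior is doubling at $\theta$.* By (b), $D_{2n}-D_n$ is bounded, and $D_n$ is nondecreasing. Hence the left inequality in (2.5) yields

$$\mu(B(\theta,Ln^{-1/2}))\le CL^Ce^{-D_n(\theta)}\qquad\text{for all }L\ge1,\ n\ge1.$$

If $L_0$ is large, the region $|\theta'-\theta|\ge L_0n^{-1/2}$ therefore contributes at most $\frac12e^{-D_n(\theta)}$ to the right side of (2.5). Thus

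$$e^{-D_n(\theta)}\le C\mu(B(\theta,L_0n^{-1/2})), \tag{3.3}$$

and the last two inequalities imply doubling.

(2) *Tangent measures are multiples of members of $\mathcal E_s$.* The points at which (b) holds for some $s=s(\theta)$ form a Borel set. By the theorems of Egorov and Lusin it is exhausted, up to a null set, by compact sets $K$ on which the convergence in (b) is uniform and $s(\cdot)$ is continuous. Let $\theta\in K$ be a $\mu$-density point of $K$ at which (G1) holds. Almost every point of $K$ has these properties.

Let $\nu=\lim c_j\mu_{\theta,r_j}$ be a tangent measure and $x\in\operatorname{supp}\nu$. Since $\theta$ is a density point, there are $x_j\to x$ with $\theta+r_jA_\theta x_j\in K$. Lemma A.2(a) and (b) give

$$\Phi_t(\nu,x)-\Phi_{t'}(\nu,x)=\tfrac s2\log(t/t')\qquad(t/2<t'\le t).$$

Hence $\Phi_t(\nu,x)-\frac s2\log t$ does not depend on $t$.

The measure $\nu$ is doubling at the origin. So $0\in\operatorname{supp}\nu$, and the measures $\nu(\sqrt t\,\cdot)/\nu(B(0,\sqrt t))$ form a tame family in the sense of Appendix A. By Lemma A.1 and scaling, $\Phi_t(\nu,x)-\Phi_t(\nu,0)\to0$ as $t\to\infty$. Thus $\Phi_t(\nu,x)-\frac s2\log t$ does not depend on $x$ either, and a multiple of $\nu$ lies in $\mathcal E_s$. By Theorem 3.2(a) and (G1), $s$ is an integer and at least one tangent measure at $\theta$ is $s$-flat.

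(3) *All tangent measures are flat.* Let $\hat\mu_r$ be the multiple of $\mu_{\theta,r}$ with $\Phi_1(\hat\mu_r,0)=0$. These measures form a tame family, depend continuously on $r$, and have all their limit points for $r\to0$ in $\mathcal E_s$. The function $h(r)=\operatorname{dist}(\hat\mu_r,\mathcal F_s)$ tends to $0$ along some sequence $r_j'\to0$.

Suppose that $\limsup_{r\to0}h(r)>\varepsilon$ for some $\varepsilon\in(0,\varepsilon_0]$. Let $r_j$ be the largest $r<r'_j$ with $h(r)=\varepsilon$. Along a subsequence, $\hat\mu_{r_j}$ converges to a measure $\nu\in\mathcal E_s$ that is not flat. Moreover $\hat\mu_{L_jr_j}\to\nu^{0,L}$ whenever $L_j\to L\in(0,\infty)$. It follows first that $r'_j/r_j\to\infty$, and then that $\operatorname{dist}(\nu^{0,L},\mathcal F_s)\le\varepsilon$ for all $L\ge1$. This contradicts Theorem 3.2(b). □

**Remark 3.3** The exceptional null set is needed. In the binomial case, a prior with density proportional to $|\theta-\theta_0|^{s-1}$ satisfies (b) at $\theta_0$ for any $s>0$, by Lemma A.2(a). Fractional constants at singular points are familiar from Watanabe (2009). Theorem 3.1 shows that no prior can give positive mass to the points at which it produces such a constant. For the Cantor distribution, for example, $nR_{KL}(\delta^\mu_n,\theta)$ has no finite limit at almost every $\theta$.

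## 4 Constrained estimation of multinomial probabilities

We now admit arbitrary estimates.

**Theorem 4.1** *Let $s>0$, and let $\Theta\subset\Delta$ be a Borel set with $\mathcal H^s(\Theta)>0$. The following are equivalent.*

*(a) There are estimates $\delta_n$ such that for $\mathcal H^s$-almost every $\theta\in\Theta$,*

$$R_{KL}(\delta_n,\theta)\le\frac s{2n}+\varepsilon_n(\theta),\qquad\text{where }\sum_n\varepsilon_n(\theta)\text{ converges.}$$

*(b) The same holds with $R_{sq}$ and $s/n$ in place of $R_{KL}$ and $s/(2n)$.*

*(c) $s$ is an integer and $\Theta$ is $s$-rectifiable.*

*The series are not required to converge absolutely.*

*Proof.* Statements (a) and (b) are equivalent by Lemma A.3, since $\sum n^{-1/4}\varepsilon_n$ converges whenever $\sum\varepsilon_n$ does.

Assume (c). The restriction of $\mathcal H^s$ to $\Theta$ is $\sigma$-finite, so it is equivalent to a prior $\mu$. By (G2) and Lemma A.2(a), $D_n(\theta)-\frac s2\log n$ converges almost everywhere. In view of (2.3), the Bayes estimates satisfy (a).

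Now assume (a). By Lemma A.3 the estimates may be taken to have positive components. Let $\delta_0$ be the center of $\Delta$. The functions

$$T_n(\theta)=\sum_{j<n}R_{KL}(\delta_j,\theta)-\tfrac s2\log n$$

are continuous and converge in $[-\infty,\infty)$ almost everywhere on $\Theta$. Hence almost all of $\Theta$ is covered by countably many compact sets $K\subset\Delta$ with $\kappa:=\sup_n\sup_KT_n<\infty$. Fix one of them. For a prior $\mu$ on $K$, put $W_n=\log\big(M(\xi^n)/Q(\xi^n)\big)$. By (2.2),

$$T_n(\theta)=D_n(\theta)-\tfrac s2\log n+E_\theta W_n. \tag{4.1}$$

(1) Let $\mu$ be uniform on an $n^{-1/2}$-separated subset of $K$ with $N$ points. By (2.5), $D_n\ge\log N-C$, where $C$ depends only on $d$. We integrate (4.1) and use $E_MW_n\ge0$ to obtain

$$N\le Ce^\kappa n^{s/2}. \tag{4.2}$$

In particular $\mathcal H^s(K)<\infty$.

(2) Upper densities of sets of finite measure are finite almost everywhere [Mattila (1995, Theorem 6.2)]. Therefore $\Theta\cap K$ is, up to a null set, a countable union of compact sets $K'$ of positive measure with two properties: $T_n$ converges on $K'$, and $\mathcal H^s(K'\cap B(\theta,r))\le Cr^s$ for all $\theta\in K'$ and $r>0$.

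Let $\mu$ be the normalized restriction of $\mathcal H^s$ to $K'$. By (2.5),

$$D_n(\theta)-\tfrac s2\log n\ge-C\qquad(\theta\in K'). \tag{4.3}$$

Integration of (4.1) now shows that $E_MW_n$ is bounded. By Lemma A.4, for $\mu$-almost every $\theta$ the sequence $W_n$ converges $P_\theta$-almost surely and has a $P_\theta$-integrable majorant. Hence $E_\theta W_n$ converges. By (4.1) and (4.3), $D_n(\theta)-\frac s2\log n$ has a finite limit for $\mu$-almost every $\theta$.

(3) Theorem 3.1 now shows that $s$ is an integer and that $\mu$ is asymptotically $s$-flat almost everywhere. Its lower density is positive by (3.3), and its upper density is finite. By (G3), $K'$ is rectifiable. At least one set $K'$ occurs because $\mathcal H^s(\Theta)>0$, and (c) follows. □

Estimates that are minimax up to $n^{-2}$ give the following consequence.

**Corollary 4.2** *Let $s>0$ and $\gamma>1$, and let $\Theta\subset\Delta$ be a Borel set with $\mathcal H^s(\Theta)>0$. If $R^*_{sq}(n,\Theta)$ or $2R^*_{KL}(n,\Theta)$ is at most $\frac sn\big(1+O((\log n)^{-\gamma})\big)$, then $s$ is an integer and $\Theta$ is $s$-rectifiable.*

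For integrality alone, neither a rate nor positive Hausdorff measure is needed.

**Theorem 4.3** *Let $\Theta\subset\Delta$ be a nonempty Borel set of Hausdorff dimension $s$. Then*

$$\limsup_{n\to\infty}nR^*_{sq}(n,\Theta)\ge s+\eta,\qquad\limsup_{n\to\infty}2nR^*_{KL}(n,\Theta)\ge s+\eta,$$

*where $\eta=\eta(s,d)\ge0$, and $\eta>0$ if $s$ is not an integer.*

*Proof.* The bound with $\eta=0$ is of the type known from Haussler and Opper (1997). It also follows from Theorem 4.1, applied with noninteger exponents slightly below $s$. Now let $s$ be a noninteger. We use families of sets that are closed under magnification, as in Furstenberg (2008).

(1) Let $\mathcal G_a$ consist of the nonempty compact sets $F\subset\mathbb R^d$ with the following property. For every $t>0$ and every finitely supported prior on $F$, the quadratic Bayes risk for estimating $x$ from one $N(x,tI)$ observation is at most $at$. This family is closed under similarities and under passage to compact subsets. If $F_j\in\mathcal G_{a_j}$, $a_j\to a$, and $F_j\to F$ in the Hausdorff metric, then $F\in\mathcal G_a$. By the minimax theorem, the quadratic minimax risk over $F\in\mathcal G_s$ for $n$ independent $N(x,I)$ observations is at most $s/n$.

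The implication (b)⇒(c) of Theorem 3.1 and steps (1)–(3) of the preceding proof used the model only through (2.2)–(2.5) and Lemma A.2(a). These also hold for normal observations. There $Q$ has the conditional distributions $N(\delta_n,I)$, the loss is $\frac12|\delta_n-x|^2$, and $\chi^2=n|\bar\xi_n-x|^2$. The Bayes rule is the predictive density, and $D_n(x)=-\Phi_{1/n}(\mu,x)$, so Lemma A.2(a) reduces to Lemma A.1. If $\operatorname{diam}F\le1$ and $\delta_0\in F$, then $\kappa$ is bounded in terms of $s$.

After rescaling we obtain two facts about each $F\in\mathcal G_s$. First, $\mathcal H^s(F)=0$. Second, an $r$-separated subset of $F$ with diameter at most $L\ge r$ has at most $C(L/r)^s$ points, where $C=C(s,d)$.

(2) We claim that there are $L>1$ and an integer $N<L^s$ such that every $F\in\mathcal G_s$ of diameter at most $1$ is covered by $N$ open sets of diameter less than $1/L$.

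Otherwise there are $L_j\to\infty$ and sets $F_j\in\mathcal G_s$ of diameter at most $1$ that contain at least $L_j^s$ points with mutual distances at least $1/(3L_j)$. By (1), the uniform distribution on these points gives mass at most $Cr^s$ to every ball of radius $r\ge1/L_j$. After translations we pass to a limit. This produces a set $F\in\mathcal G_s$ carrying a probability measure with the same bound for all $r>0$. Then $\mathcal H^s(F)>0$, which contradicts (1).

Since the covering sets are open, compactness in the Hausdorff metric shows that the same $L$ and $N$ work for $\mathcal G_{s+2\eta}$ if $\eta>0$ is small.

(3) Suppose that one of the two upper limits is less than $s+\eta$. By Lemma A.3 there are estimates for which $\Theta$ is covered by countably many compact sets $K\subset\Delta$ with $\sup_K2nR_{KL}\le s+2\eta$ for all large $n$. Equip $K$ with the metric $2|\sqrt\theta-\sqrt{\theta'}|$, for which $A_\theta$ is an infinitesimal isometry at $\theta$.

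Let $K_j\subset K$ be compact with diameter at most $r_j\to0$, and choose $\theta_j\in K_j$. Along a subsequence, $\theta_j\to\theta$ and $A_\theta^{-1}(K_j-\theta_j)/r_j\to F$, where $\operatorname{diam}F\le1$. A finitely supported prior on $F$ is approximated by priors on $K_j$ with the same weights. If $n_jr_j^2\to1/t$, then by (A.2) and bounded convergence, $2n_j$ times their entropy Bayes risks tend to $1/t$ times the normal Bayes risk. Hence $F\in\mathcal G_{s+2\eta}$.

It follows that, for all small $r$, every subset of $K$ of diameter at most $r$ is covered by $N$ sets of diameter at most $r/L$. Iteration shows that each $K$, and hence $\Theta$, has dimension at most $\log N/\log L<s$. This is a contradiction. □

**Remark 4.4** Some condition on the errors is necessary for rectifiability. Place in the trinomial simplex a von Koch curve whose angles $\alpha_j$ at step $j$ are small and satisfy $\alpha_j\to0$ and $\sum\alpha_j^2=\infty$; cf. David, Kenig and Toro (2001). Let $\mu$ give equal mass to the $4^j$ pieces. Then $\mu(B(\theta,r))/r\to0$ everywhere, so $\mathcal H^1$ is not $\sigma$-finite on the curve, and the curve is not rectifiable. But $\mu$ is asymptotically $1$-flat at every point of the curve except the countably many vertices, and $2nR_{KL}(\delta_n^\mu,\theta)\to1$ at all these points.

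**Remark 4.5** For the entropy loss, Corollary 4.2 and Theorem 4.3 extend to Borel subsets of the closed simplex. Each open face is a simplex, and for $\theta$ in a face the loss does not increase if the estimate is restricted to that face and renormalized. The unnormalized quadratic loss is not covered here. Its asymptotic constant depends on $\theta$ and on the direction of the model, and not only on the dimension.

## A Appendix: Auxiliary results

### A.1 The normal limit

A family of measures on $\mathbb R^d$ is *tame* if there is a $C$ such that all its members satisfy $\nu(\bar B(0,C))\ge1/C$ and $\nu(B(0,L))\le CL^C$ for $L\ge1$. Its closure is compact and tame. Put

$$\psi(z)=\log\int e^{z\cdot y-|y|^2/2}\nu(dy),\qquad\text{so that}\qquad\Phi_1(\nu,x)=E\psi(x+Z)-\tfrac12|x|^2. \tag{A.1}$$

Here $\nabla\psi(z)$ and $\nabla^2\psi(z)$ are the posterior mean and covariance for the prior $\nu$ and a normal observation $z$.

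**Lemma A.1** *Uniformly in a tame family, $|\psi(z)|$, $|\nabla\psi(z)|^2$ and $\operatorname{tr}\nabla^2\psi(z)$ are at most $C(1+|z|^2)$. Each $\Phi_t(\nu,\cdot)$ is real analytic. If $\nu_j\to\nu$ in the family, then $\Phi_t(\nu_j,\cdot)\to\Phi_t(\nu,\cdot)$ locally uniformly with all derivatives.*

*Proof.* The exponent in (A.1) is at most $|z|^2-|y|^2/4$, and it is at least $-C(1+|z|)$ for bounded $y$. This bounds $\psi$ and shows that $\psi$ converges pointwise when the measures converge. The posterior density with respect to $\nu$ is at most $\exp(C(1+|z|^2)-|y|^2/4)$. Jensen's inequality for $e^{|y|^2/8}$ then bounds the posterior second moment by $C(1+|z|^2)$. The remaining claims follow by differentiating the Gaussian kernel in (A.1), and by scaling if $t\ne1$. □

**Lemma A.2** *Let $\mu$ be doubling at $\theta$, let $r_j\to0$ and $\nu_j=c_j\mu_{\theta,r_j}\to\nu\ne0$, and let $n_jr_j^2\to1/t$.*

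*(a) If $x_j\to x$ and $\theta_j=\theta+r_jA_\theta x_j$, then $\log c_j-D_{n_j}(\theta_j)\to\Phi_t(\nu,x)$.*

*(b) If $\nu$ is $k$-flat and $t=1$, then $2n_jR_{KL}(\delta^\mu_{n_j},\theta)\to k$.*

*Proof.* By doubling, the $\nu_j$ form a tame family. Under $P_{\theta_j}$ the standardized score $Z_j$ tends to $Z$ in distribution, and $|Z_j|^2=\chi^2$. Taylor's formula gives

$$\ell_{n_j}(\theta+r_jA_\theta y,\theta_j)=\frac{Z_j\cdot(y-x)}{\sqrt t}-\frac{|y-x|^2}{2t}+o(1), \tag{A.2}$$

uniformly for bounded $y$ and $Z_j$. By (2.4), the left side is at most $2\chi^2+C-c|y|^2$ for all $y$, and at least $-C(1+\chi^2)$ for bounded $y$. Thus $\log\int e^{\ell_{n_j}}d\nu_j$ converges in distribution to the logarithm in (3.1), and its modulus is at most $C(1+\chi^2)$. This proves (a).

For (b), take $x_j=0$ and write $\delta^\mu_{n_j}=\theta+r_jA_\theta\bar y_j$. The same bounds show that $\bar y_j$ tends in distribution to the projection of $Z$ on the support of $\nu$. Hence $2n_jL_{KL}$ tends to a chi-square variable with $k$ degrees of freedom.

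It remains to check uniform integrability. As in Lemma A.1, $|\bar y_j|^2\le C(1+\chi^2)$. Therefore $n_jL_{KL}\le C(1+\chi^2)$ when $\chi^2\le cn_j$ with $c$ small. In all cases a fixed ball of values $y$ has posterior mass at least $e^{-C(1+\chi^2)}$, which gives $L_{KL}\le C(1+\chi^2)$. Together these bounds yield $n_jL_{KL}\le C(1+\chi^2)^2$. □

### A.2 Two further lemmas

**Lemma A.3** *For any estimates $\delta_n$ there are estimates $\tilde\delta_n$ with positive components such that, for every $\theta\in\Delta$ and some $C=C(\theta)$,*

$$\max\{R_{sq},2R_{KL}\}(\tilde\delta_n,\theta)\le(1+Cn^{-1/4})\min\{R_{sq},2R_{KL}\}(\delta_n,\theta)+Cn^{-2}.$$

*Proof.* Let $\hat\theta_i=(X_i+1)/(n+d+1)$. Put $\tilde\delta_n=\delta_n$ if $|\delta_n^i/\hat\theta_i-1|\le\frac12n^{-1/4}$ for all $i$, and $\tilde\delta_n=\hat\theta$ otherwise. Both losses of $\tilde\delta_n$ are $O(\log n)$. By Hoeffding's inequality, the event $|\hat\theta-\theta|>n^{-1/3}$ contributes $O(n^{-2})$ to the risks.

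Outside this event, and for large $n$, the replacement exchanges a loss of at least $cn^{-1/2}$ for a loss $O(n^{-2/3})$. So it increases neither loss. Moreover $|\tilde\delta_n-\theta|=O(n^{-1/4})$, whence $2L_{KL}=L_{sq}(1+O(n^{-1/4}))$ for $\tilde\delta_n$. □

The next lemma is due to Barron (1985). We include the short proof.

**Lemma A.4** *Let $M$ and $Q$ be laws of a sequence whose restrictions to $\xi^n$ are equivalent, with log-likelihood ratio $W_n$. If $\sup_nE_MW_n<\infty$, then $W_n$ converges $M$-almost surely and $E_M\sup_n|W_n|<\infty$.*

*Proof.* The $Q$-martingale $Y_n=e^{W_n}$ is bounded in $L\log L$. By Doob's inequality, $Y^*=\sup Y_n$ is $Q$-integrable. Hence $Y_n\to Y=dM/dQ$, and

$$E_M\log Y^*=E_QY\log Y^*\le E_QY\log Y+E_QY^*<\infty.$$

Finally, $e^{-W_n}$ is an $M$-martingale with mean one, so $M(\inf W_n<-a)\le e^{-a}$ for $a>0$. □

## B Appendix: Proof of Theorem 3.2

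### B.1 Compactness and integrality

Let $\nu\in\mathcal E_s$. Jensen's inequality and the bound $Z\cdot y-|y|^2/2\le|Z|^2-|y|^2/4$ give

$$\log\nu(B(0,1))-\tfrac12\le\Phi_1(\nu,0)=0\le d+\log\int e^{-|y|^2/4}\nu(dy).$$

Apply this to all $\nu^{x,r}$. The left inequality gives the upper bound in

$$cr^s\le\nu(B(x,r))\le Cr^s\qquad(x\in\operatorname{supp}\nu,\ r>0). \tag{B.1}$$

That bound controls the tail of the integral, so the right inequality gives the lower bound. The constants depend only on $s$ and $d$. Thus $\mathcal E_s$ is tame. Every point in the support of a limit measure is a limit of support points, so Lemma A.1 shows that $\mathcal E_s$ is compact.

If $\nu$ is supported in a subspace $V$ and $x\in V$, then $\Phi_t(\nu,x)$ may be computed within $V$. Suppose that $\Phi_1(\nu,\cdot)$ vanishes on all of $V$. Gaussian convolution is injective, so $\psi(z)=|z|^2/2+\text{const}$ on $V$. By uniqueness of Laplace transforms, $\nu$ is a multiple of Lebesgue measure on $V$, and $s=\dim V$.

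Part (a) now follows by an analyticity argument in the manner of Kirchheim and Preiss (2002). Start with $V=\mathbb R^d$. If $\Phi_1(\nu,\cdot)$ does not vanish identically on $V$, there is a largest $j\ge0$ such that all its derivatives along $V$ of order at most $j$ vanish on $\operatorname{supp}\nu$. One derivative of order $j$ has a nonzero gradient at some $x\in\operatorname{supp}\nu$. Any limit point of $\nu^{x,r}$ as $r\to0$ lies in $\mathcal E_s$ and is supported in the hyperplane of $V$ orthogonal to this gradient. We repeat the argument there. After at most $d$ steps we reach a flat measure. This proves Theorem 3.2(a), and from now on we write $k=s$.

We record a further consequence.

**Lemma B.1** *The only member of $\mathcal E_k$ supported in a given $k$-dimensional subspace $V$ is $c_k\,dx$.*

*Proof.* By (B.1), its support has positive Lebesgue measure in $V$. The analytic function $\Phi_1$ therefore vanishes on $V$. □

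### B.2 The limit at infinity

Let $\Lambda(\nu)=E\nabla^2\psi(Z)=I+\nabla^2\Phi_1(\nu,0)$. We differentiate (3.2) with respect to $t$ at $t=1$, $x=0$, and integrate by parts. Lemma A.1 justifies both operations, and they give

$$k=E\big[\operatorname{tr}\nabla^2\psi(Z)+|\nabla\psi(Z)|^2-Z\cdot\nabla\psi(Z)\big]=E|\nabla\psi(Z)|^2.$$

Since also $\Lambda=E[\nabla\psi(Z)Z^T]$, we obtain the Cramér–Rao inequality with its remainder,

$$k=\operatorname{tr}\Lambda^2+E|\nabla\psi(Z)-\Lambda Z|^2. \tag{B.2}$$

For $k=0$ this shows that $\nu$ is a point mass. We therefore assume $k\ge1$. The quadric and the eigenvalue comparison in the next proof are adapted from Kowalski and Preiss (1987) and Preiss (1987).

**Lemma B.2** *If $\varepsilon_0$ is small and $\nu$ satisfies the hypothesis of Theorem 3.2(b), then there are a $k$-dimensional subspace $V$ and a vector $b\perp V$, both in the span of $\operatorname{supp}\nu$, such that*

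$$|x^\perp-b|=|b|\qquad\text{for all }x\in\operatorname{supp}\nu.$$

*Here $x^\perp$ is the component of $x$ orthogonal to $V$.*

*Proof.* Choose $r_j\to\infty$ with $\nu_j=\nu^{0,r_j}\to\nu_\infty$, and put $\Lambda=\Lambda(\nu_\infty)$. For fixed $x\in\operatorname{supp}\nu$,

$$0=2r_j^2\,\Phi_1(\nu_j,x/r_j)=2b_j\cdot x+x^T(\Lambda(\nu_j)-I)x+O(1/r_j),$$

where $b_j=r_j\nabla\Phi_1(\nu_j,0)$. By (A.1), $b_j$ lies in the span of the support. Hence $b_j$ converges to some $b$, and

$$2b\cdot x+x^T(\Lambda-I)x=0\qquad\text{on }\operatorname{supp}\nu. \tag{B.3}$$

Rescaling gives $x^T(\Lambda-I)x=0$ on $\operatorname{supp}\nu_\infty$.

Use orthonormal coordinates in which $\Lambda$ is diagonal, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. For a flat measure, $\Lambda$ is the projection on its support. Since $\nu_\infty$ is close to a flat measure, we have $\lambda_i\le1$ for $i>k$, and $\operatorname{supp}\nu_\infty$ contains a point $x$ close to the $k$-th unit vector. In particular $(k-1)\sum_{i<k}x_i^2<x_k^2$.

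By (B.2), $\lambda_1+\dots+\lambda_k\le k$, and so $\lambda_1-1\le(k-1)(1-\lambda_k)$. If $\lambda_k<1$, then

$$0=\sum_i(\lambda_i-1)x_i^2\le(1-\lambda_k)\Big((k-1)\sum_{i<k}x_i^2-x_k^2\Big)<0.$$

Hence $\lambda_k\ge1$. Now (B.2) for $\nu_\infty$ shows that $\Lambda$ is the projection on a $k$-dimensional subspace $V$ and that $\nabla\psi(z)=\Lambda z$. Thus $\nu_\infty$ is flat with support $V$.

Equation (B.3) becomes $|x^\perp-b^\perp|^2=|b^\perp|^2+2(b-b^\perp)\cdot x$. The linear function $(b-b^\perp)\cdot x$ is therefore bounded below on $\operatorname{supp}\nu$, and hence nonnegative on $\operatorname{supp}\nu_\infty=V$. It follows that $b=b^\perp$. □

By Lemma B.1, it remains to show that the radius $\rho=|b|$ of this cylinder is zero.

### B.3 Linearization

Let $G_t$ denote convolution on $V$ with the $N(0,tI)$ density.

**Lemma B.3** *In the situation of Lemma B.2, there are a measurable function $u:V\to V^\perp$ with $|u|\le\rho$ and functions $f_t:V\to\mathbb R$ such that, for all $t,t'>0$,*

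$$|f_t|\le C/t,\qquad G_{t'}f_t=f_{t+t'},\qquad G_tu(0)=0, \tag{B.4}$$

$$2u\cdot G_{2t}u=\rho^2+G_t(|G_tu|^2)-2tf_{2t}\qquad\text{almost everywhere.} \tag{B.5}$$

*Proof.* Replace $\mathbb R^d$ by the span of the support and translate $\nu$ by $-b$. Equation (3.2) is preserved. Support points now have the form $(x,w)$ with $x\in V$, $w\in V^\perp$ and $|w|=\rho$. The differences of the vectors $w$ that occur span $V^\perp$. Let $\bar\nu$ be the projection of $\nu$ on $V$, and write the projection of the vector measure $w\,\nu(dx,dw)$ as $v\bar\nu$, where $|v|\le\rho$. Put

$$q_t=G_t\bar\nu/c_k-1,\qquad m_t=G_t(v\bar\nu)/G_t\bar\nu,\qquad\omega(t)=\sup_V|q_t|.$$

(1) By compactness and Lemma B.1, $\nu^{p,r}$ tends to $c_k\,dx$ on $V$ as $r\to\infty$, uniformly in $p\in\operatorname{supp}\nu$. Consequently all points of $V$ lie within a bounded distance of $\operatorname{supp}\bar\nu$. Otherwise we could rescale at support points above the boundaries of larger and larger empty balls, and the limit would vanish on a ball of $V$. The uniform convergence and (B.1) now give $\omega(t)\to0$ as $t\to\infty$.

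(2) Let $Z'$ be standard normal in $V^\perp$, and let $\langle\cdot\rangle$ be an average over vectors $\zeta$ with $|\zeta|\le2\rho$. Taylor's formula gives, uniformly over such averages,

$$E\log\big\langle e^{\varepsilon Z'\cdot\zeta-\varepsilon^2|\zeta|^2/2}\big\rangle=-\tfrac12\varepsilon^2|\langle\zeta\rangle|^2+O(\varepsilon^3).$$

Indeed, the second derivative of the logarithm at $\varepsilon=0$ is the variance of $Z'\cdot\zeta$ minus $\langle|\zeta|^2\rangle$, and the third derivative is $O(1+|Z'|^3)$ for $\varepsilon\le1$.

We split the exponent in (3.1) into its parts in $V$ and $V^\perp$. The first part alone contributes $\frac k2\log t+G_t\log(1+q_t)(x)$. For the second part we use the expansion above, with $\varepsilon=t^{-1/2}$ and the posterior given the observation in $V$. Then (3.2) becomes

$$G_t\log(1+q_t)(x)=\frac1{2t}G_t(|m_t-w|^2)(x)+O(t^{-3/2}), \tag{B.6}$$

uniformly for $(x,w)\in\operatorname{supp}\nu$.

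(3) Since $G_tq_t=q_{2t}$, it follows that $|q_{2t}|\le\omega(t)^2+C/t$ on $\operatorname{supp}\bar\nu$ for large $t$. Also $|\nabla q_{2t}|\le C\omega(t)/\sqrt t$. By (1), for large $t$,

$$\omega(2t)\le\omega(t)^2+\frac{C\omega(t)}{\sqrt t}+\frac Ct\le\frac{\omega(t)}4+\frac Ct.$$

Iteration gives $\omega(t)=O(1/t)$. Hence the left side of (B.6) may be replaced by $q_{2t}(x)$.

(4) The functions $r^2q_{r^2t}(rx)$ solve the heat equation and are bounded by $C/t$ when $r^2t$ is large. Along a sequence $r\to\infty$ they converge locally uniformly to functions $f_t$ with the first two properties in (B.4). Along a further subsequence, $r^{-k}(v\bar\nu)(r\,\cdot)\to c_ku\,dx$ with $|u|\le\rho$. Then $m_{r^2t}(r\,\cdot)\to G_tu$ locally uniformly. From (B.6) at time $r^2t$ we obtain

$$2w\cdot G_{2t}u(x/r)=\rho^2+G_t(|G_tu|^2)(x/r)-2tf_{2t}(x/r)+o(1),$$

uniformly for support points $(x,w)$ with $x/r$ bounded. Multiplying by a test function of $x/r$ and integrating against $r^{-k}\nu$ gives (B.5). Taking instead two fixed support points and subtracting gives $(w-w')\cdot G_{2t}u(0)=0$. These differences span $V^\perp$, so $G_{2t}u(0)=0$. □

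### B.4 The linearized equation

**Lemma B.4** *If $|u|\le\rho$ and (B.4), (B.5) hold, then $\rho=0$.*

*Proof.* (1) *The function $u$ is a quotient of analytic functions.* By continuity in $t$, the null set in (B.5) can be chosen independently of $t$. The matrix

$$\Gamma(x)=\int_1^2G_{2t}u(x)\,G_{2t}u(x)^T\,dt$$

is real analytic in $x$. By (B.5), $\Gamma u$ agrees almost everywhere with a real analytic function.

A vector in the kernel of $\Gamma(x)$ is orthogonal to $G_{2t}u(x)$ for $1\le t\le2$, hence for all $t>0$ by analyticity in $t$. At a Lebesgue point it is therefore orthogonal to $u(x)$. So $u(x)$ lies in the range of $\Gamma(x)$ almost everywhere.

Let $p$ be the maximal rank of $\Gamma$. If $p=0$, then $u=0$. Otherwise let $e_i$ be the elementary symmetric functions of the eigenvalues of $\Gamma$. They are analytic, $e_p\not\equiv0$, and

$$\sum_{i=0}^p(-1)^ie_i\,\Gamma^{p-i}u=0$$

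almost everywhere, because $u$ is in the range of $\Gamma$. Thus $e_pu=g$ almost everywhere for some real analytic $g$.

(2) *Reduction to an even, homogeneous function.* Since $|g|\le\rho|e_p|$, the function $g$ vanishes at the origin at least to the same order $j$ as $e_p$. Along a sequence $\varepsilon\to0$, the functions $u(\varepsilon x)$ therefore converge almost everywhere to the quotient of the homogeneous terms of degree $j$. This quotient is even and homogeneous of degree zero.

Relations (B.4) and (B.5) are invariant under $u\mapsto u(\varepsilon\,\cdot)$, $f_t\mapsto\varepsilon^2f_{\varepsilon^2t}(\varepsilon\,\cdot)$, and they pass to the limit along a subsequence. We may therefore assume that $u$ itself is even and homogeneous of degree zero.

(3) *Analytic continuation.* Let $u=\sum_ju_j$ be the Hermite expansion with respect to the standard normal law on $V$. Only even degrees occur, so

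$$\alpha(\sigma)=\sum_j\|u_j\|^2\sigma^j$$

is an even power series with nonnegative coefficients and radius of convergence at least $1$. By Mehler's formula, $\alpha(\sigma)=G_\sigma(|G_{1-\sigma}u|^2)(0)$ for $0<\sigma<1$.

Let $0<z<1$. Put $2t=1-z^2$ in (B.5), apply $G_{z^2}$, and evaluate at the origin. With a Brownian motion $B$ in $V$, this gives

$$2E[u(B_{z^2})\cdot u(B_1)]=\rho^2+\alpha\Big(\frac{1+z^2}2\Big)-(1-z^2)f_1(0). \tag{B.7}$$

The vectors $B_{z^2}/z$ and $B_1$ are standard normal with correlation $z$. In their joint density we rescale both variables by $\sqrt{1-z^2}$. Since $u$ is homogeneous, the left side of (B.7) equals

$$2(1-z^2)^{k/2}E\big[u(Z_1)\cdot u(Z_2)\,e^{zZ_1\cdot Z_2}\big],$$

where $Z_1,Z_2$ are independent and standard normal in $V$. As $u$ is bounded, this expression is holomorphic in the strip $|\operatorname{Re}z|<1$.

Identity (B.7) extends through $z=0$ to the segment $z=iy$, $0\le y<\sqrt3$, on which $|(1+z^2)/2|<1$. The endpoint $i\sqrt3$ lies inside the strip, and $z\mapsto(1+z^2)/2$ maps a neighborhood of it conformally onto a neighborhood of $-1$. Hence $\alpha$ extends analytically across $-1$. Being even, it also extends across $+1$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. The radius of convergence of $\alpha$ is therefore greater than $1$.

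(4) For some $\sigma>1$, the function $\tilde u=\sum_j\sigma^{j/2}u_j$ is thus square integrable with respect to the normal law. By Mehler's formula,

$$u(x)=E\,\tilde u\big(\sigma^{-1/2}x+(1-\sigma^{-1})^{1/2}Z_1\big)$$

almost everywhere, and the right side is continuous. A continuous function that is homogeneous of degree zero is constant, and (B.4) gives $u=0$. Now (B.5) reads $f_{2t}\equiv\rho^2/(2t)$. This is compatible with $G_{t'}f_t=f_{t+t'}$ only if $\rho=0$. □

*Proof of Theorem 3.2(b).* By Lemmas B.2–B.4, $\nu$ is supported in a $k$-dimensional subspace. By Lemma B.1, it is flat. □
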